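# How Far Can the Envelope Be Tightened? Lower Bounds for Target Oriented Surgery Allocation

Claude

*Autonomous unpublished manuscript*

In this paper, we determine how the risk criterion limits the approximability of the surgery allocation model of Chow, Cui and Long. We minimize the number of identical rooms under mean-covariance ambiguity, subject to a risk level that must be met exactly. The criterion is fixed and has a polynomial-time feasibility test, and all lower bounds assume P ≠ NP.

The criterion acts through a buffer function, which gives the reserve time required by a given variance. For uncorrelated durations we obtain a complete classification by the shape of this function, truncated at the time limit. A linear buffer allows polylogarithmic additive error. A concave nonlinear buffer allows an asymptotic approximation scheme, but not additive error $O(\mathrm{OPT}^{1-\delta})$ for any $\delta>0$. Every other buffer rules out the asymptotic ratio $197/196$. Consequently, among envelopes that tolerate some variance, $1/(1+\theta)$ is up to scaling the only one with polylogarithmic error at all time limits. We also give an explicit test for piecewise linear utilities, and show that one weak common factor makes the bound $197/196$ apply to every nonzero buffer. A special case raises the inapproximability bound for two-dimensional vector bin packing from $600/599$ to $197/196$.

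*Key words:* risk enveloping measure; distributionally robust optimization; surgery allocation; hardness of approximation

---

## 1. Introduction

A chance constraint controls how often an operating room runs late, but not by how much. Building on the envelope constraints of Xu et al. (2012), Chow et al. (2022) propose criteria that bound the whole tail of the overtime. At risk level $k$, the overtime may exceed $k\theta$ with probability at most $\beta(\theta)$, for every $\theta>0$. The envelope $\beta$ is chosen directly or through a utility function. They suggest a faster decay when long delays matter more, and note that the choice may affect tractability. Their surgery allocation study uses $\beta(\theta)=1/(1+\theta)$ and the utility $\max\{w+1,0\}$. We ask how much of the tractability of this choice survives when it is changed.

Table 1 illustrates the answer for uncorrelated durations. Here OPT is the least number of identical rooms that meets the risk level, and $v$ is the variance of a room's workload. The envelope of Chow et al. is an isolated best case in this family. Lowering the exponent forces an almost linear additive error, and raising it forces a fixed percentage of extra rooms.

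| Exponent | Reserve time | Achievable in polynomial time | Impossible unless P = NP |
|---|---|---|---|
| $0\le p<1$ | concave in $v$ | $(1+\epsilon)\mathrm{OPT}+O(1)$ | $\mathrm{OPT}+O(\mathrm{OPT}^{1-\delta})$ |
| $p=1$ | linear in $v$ | $\mathrm{OPT}+O(\log^2\mathrm{OPT})$ | |
| $1<p\le2$ | not concave | | $\frac{197}{196}\mathrm{OPT}+o(\mathrm{OPT})$ |

**Table 1. Rooms needed under the envelope $1/(1+\theta^p)$, for rational $p$.**

The closest algorithmic work concerns a single chance constraint, where the reserve time is proportional to $\sqrt v$. Breitgand and Epstein (2012) and Cohen et al. (2019) give constant-factor approximations, and Zhang et al. (2018) give exact formulations with general covariances. For independent sizes, Li and Yuan (2013) match the optimal number of bins after relaxing both the capacity and the overflow probability.

For ordinary bin packing, the additive error can be kept to $O(\log^2\mathrm{OPT})$ (Karmarkar and Karp 1982), or to $O(\log\mathrm{OPT})$ with randomization (Hoberg and Rothvoss 2017). A recent preprint shows that constant additive error is NP-hard (OpenAI 2026). The closest lower bound to ours concerns two-dimensional vector bin packing, where Woeginger (1997) uses two opposed constraints to force an exact sum. Ray (2024) finds a gap in that proof, notes that it also affects a later claim of $391/390$, and proves the bound $600/599$. We keep the exact-sum idea, show that any failure of concavity can implement it, and improve the constant by using three items per bin.

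In summary, we prove two lower bounds that cover every nonlinear buffer and show that the boundary between them is exact. We then translate the classification into conditions on envelopes and utilities.

**Notations:** For numbers $x_j$ and a set $S$, we write $x(S)=\sum_{j\in S}x_j$. An algorithm has *asymptotic ratio* $r$ if it uses at most $r\,\mathrm{OPT}+o(\mathrm{OPT})$ rooms. Constants may depend on the criterion and the time limit. Proofs are collected in Appendix A.

## 2. Buffer Functions

Only the means and the covariance matrix of the durations are known. A room has time limit $T$, and its workload has mean $T-m$ and variance $v$. Let $\tilde L$ be the workload minus $T$. By the projection property of Popescu (2007), $\tilde L$ ranges over all distributions with mean $-m$ and variance $v$. We choose the unit of time so that the prescribed risk level is $k=1$.

We consider the worst-case versions of the following criteria of Chow et al. (2022).

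* Let $\beta:(0,\infty)\to(0,1)$ be non-increasing. The Probabilistic Enveloping Measure (PEM) requires $\mathbb P(\tilde L>\theta)\le\beta(\theta)$ for all $\theta>0$. The CVaR-based Coherent Risk Enveloping Measure (CREM) requires the CVaR of the loss $\tilde L$ at level $1-\beta(\theta)$ to be at most $\theta$, for all $\theta>0$.
* Let $u(w)=\max_{1\le n\le N}\{a_nw+b_n\}$ have rational coefficients, with $N\ge2$, $0\le a_1<\dots<a_N$, and $u(w)>u(0)=1$ for $w>0$. The utility-based CREM requires $\mathbb E[u(\tilde L)]\le1$. We put $e_n=1-b_n\ge0$.

We assume that $\liminf_{\theta\to\infty}\theta^2\beta(\theta)>0$, and that $e_1>0$ if $a_1=0$. Formulas (1) and (2) below show that otherwise no positive variance is acceptable.

**Definition 1.** A function $\phi:[0,\infty)\to[0,\infty]$ is a *buffer* if $\phi(0)=0$, $\phi$ is finite near $0$, and $\sigma\mapsto\phi(\sigma^2)$ is convex and lower semicontinuous on $[0,\infty)$.

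A buffer is non-decreasing and continuous at $0$. It is strictly increasing wherever it is positive and finite, and it tends to infinity unless it is identically zero.

**Proposition 1.** *Each criterion above accepts a room if and only if $m\ge\phi(v)$, for a buffer $\phi$. For both the PEM and the CVaR-based CREM, the buffer is*
$$\phi_\beta(v)=\sup_{\theta>0}\left\{\sqrt{v\,(1/\beta(\theta)-1)}-\theta\right\}.\tag{1}$$
*For the utility-based CREM, $\phi_u$ is the inverse of the increasing bijection of $(0,\infty)$ given by*
$$g(m)=\min_\pi\frac{\left(\mathbb E_\pi[a_nm+e_n]\right)^2}{\mathrm{Var}_\pi(a_n)},\tag{2}$$
*where $\pi$ ranges over the non-degenerate distributions on $\{1,\dots,N\}$.*

Fix a buffer $\phi$ and a rational $T>0$. The input is a list of surgery cases with rational means $\mu_j\ge0$ and a rational covariance matrix $\Sigma$. A set $S$ of cases *fits* if
$$\mu(S)+\phi\Big(\sum_{i,j\in S}\Sigma_{ij}\Big)\le T.\tag{3}$$
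Every single case is assumed to fit. The *allocation problem* is to partition the cases into the least number, OPT, of sets that fit.

**Assumption 1.** *For rational $v$ and $m$, the inequality $\phi(v)\le m$ can be decided in polynomial time.*

We make this assumption throughout. It holds for every $\phi_u$, since by (2) the accepted pairs form a fixed semialgebraic set defined over the rationals.

**Remark:** Chow et al. minimize the risk level under a cost budget. With identical rooms, unit opening costs and no assignment costs, their optimal value is at most $1$ exactly when the budget is at least OPT. Our lower bounds therefore apply to their model. They say that the optimal risk level remains hard to attain after the budget is enlarged.

## 3. Lower Bounds on the Number of Rooms

Values of the buffer above $T$ are irrelevant, so we put $\phi_T=\min\{\phi,T\}$.

**Definition 2.** The pair $(\phi,T)$ is *linear* if $\phi_T(v)=\min\{cv,T\}$ for some $c\ge0$. It is *concave nonlinear* if $\phi_T$ is concave but not of this form, and *nonconcave* otherwise.

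### 3.1. Uncorrelated Case

Here $\Sigma$ is diagonal with entries $v_j$, and (3) reads $\mu(S)+\phi(v(S))\le T$.

**Theorem 1.** *Let $(\phi,T)$ be nonconcave. Unless P = NP, no polynomial-time algorithm for uncorrelated durations has asymptotic ratio $197/196$.*

The constant does not depend on where concavity fails, or by how much. Concave curvature also has a price.

**Theorem 2.** *Let $(\phi,T)$ be concave nonlinear and let $0<\delta<1$. Unless P = NP, no polynomial-time algorithm for uncorrelated durations always uses at most $\mathrm{OPT}+O(\mathrm{OPT}^{1-\delta})$ rooms.*

The next result shows that Theorem 2 does not extend to any linear pair, and that Theorem 1 does not extend to any concave pair.

**Theorem 3.** *Let the durations be uncorrelated.*

*(a) If $(\phi,T)$ is linear, an allocation with $\mathrm{OPT}+O(1+\log^2\mathrm{OPT})$ rooms can be found in polynomial time.*

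*(b) If $(\phi,T)$ is concave nonlinear, then for each fixed $\epsilon>0$ an allocation with $(1+\epsilon)\mathrm{OPT}+O(1)$ rooms can be found in polynomial time.*

### 3.2. Correlated Case

The positive results do not survive a common source of delay, however weak.

**Theorem 4.** *Let $\phi$ be any nonzero buffer, and fix $T>0$ and $\epsilon>0$. Unless P = NP, no polynomial-time algorithm has asymptotic ratio $197/196$. This holds even when $\Sigma$ is a multiple of the identity plus a rank-one matrix and all pairwise correlations lie in $(0,\epsilon)$.*

## 4. Application to Envelopes and Utility Functions

We now locate the criteria of Section 2 within Definition 2.

**Theorem 5.** *(a) The pair $(\phi_\beta,T)$ is linear for every $T$ if and only if $\beta(\theta)=1/(1+c\theta)$ for some $c>0$. For any other envelope, it is not linear once $T$ is large enough.*

*(b) If $\liminf_{\theta\to\infty}\theta\beta(\theta)=0$, then $(\phi_\beta,T)$ is nonconcave for all sufficiently large $T$.*

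Thus, unless P = NP, no decay faster than order $1/\theta$ is compatible with an approximation scheme at all time limits.

*Example 1.* Let $\beta(\theta)=1/(1+c\theta^p)$, with rational $c>0$ and $p\in[0,2]$. For $p<2$, maximizing in (1) gives
$$\phi_\beta(v)=(1-p/2)\,(p/2)^{p/(2-p)}\,(cv)^{1/(2-p)},$$
where $0^0=1$. Assumption 1 amounts to comparing fixed integer powers. The case $p=0$ is the ordinary distributionally robust chance constraint, so Theorems 2 and 4 apply to it. For $p=2$, the buffer is $0$ when $cv\le1$ and infinite otherwise. A set then fits if and only if $\mu(S)\le T$ and $cv(S)\le1$. Hence Table 1 holds for every $T$, and we obtain the following.

**Corollary 1.** *Unless P = NP, two-dimensional vector bin packing has no polynomial-time algorithm with asymptotic ratio $197/196$.*

For utilities, the classification can be read from the coefficients.

**Theorem 6.** *Put $t_n=(a_n-a_1)/(a_N-a_1)$ and consider the condition*
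$$e_n\ge(1-t_n)^2e_1+t_n^2e_N,\qquad n=1,\dots,N.\tag{4}$$
*If (4) holds, deleting all pieces except the first and last leaves $\phi_u$ unchanged. For every $T$, the pair $(\phi_u,T)$ is then linear if $a_1=0$ and concave nonlinear if $a_1>0$. If (4) fails, the pair is nonconcave for all sufficiently large $T$.*

In other words, the intermediate pieces either have no effect on feasibility or bring in the lower bound of Theorem 1 at large time limits.

*Example 2.* The utility $\max\{0,w+1\}$ and the envelope $1/(1+\theta)$ both have buffer $v/4$. The two CREM models tested by Chow et al. therefore have the same feasible allocations.

Now add one piece and take $u(w)=\max\{0,w+1,2w\}$, so that $e_n=(a_n-1)^2$. Then $\mathbb E_\pi[a_nm+e_n]\ge\mathrm{Var}_\pi(a_n)+m-m^2/4$. For $0<m\le1$ this gives $g(m)\ge4m-m^2$, with equality at $\pi=(3m/4,\,1-m,\,m/4)$. Thus $\phi_u(v)=2-\sqrt{4-v}$ on $[0,3]$. This function is strictly convex, so Theorem 1 applies for every $T$.

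## 5. Concluding Remarks

For identical rooms and uncorrelated durations, the shape of the buffer decides which of three approximation guarantees is possible. The criterion used by Chow et al. (2022) is in the best class, and among envelopes it is essentially the only one that stays there at all time limits.

Our lower bounds concern allocations that meet the risk level and the time limit exactly. They do not exclude better guarantees when either is relaxed by a constant factor. We do not claim that $197/196$ is optimal. The scheme of Theorem 3(b) serves to locate the boundary, and its running time is not practical.

## Appendix A: Proof of statements

### Proof of Proposition 1

Let $v>0$. By the sharp form of Cantelli's inequality, $\sup\mathbb P(\tilde L>\theta)$ equals $v/(v+(m+\theta)^2)$ if $m+\theta>0$, and $1$ otherwise. The worst-case CVaR at level $1-\beta$ is $-m+\sqrt{v(1/\beta-1)}$ (see Chen et al. 2011). Both formulas give (1), and the case $v=0$ is immediate. Expression (1) is a supremum of affine functions of $\sqrt v$. It is finite near $0$ because $1/\beta(\theta)=O((1+\theta)^2)$.

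For the utility, we claim that
$$\sup\mathbb E[u(\tilde L)]=1+\max_\pi\left\{\sqrt{v\,\mathrm{Var}_\pi(a_n)}-\mathbb E_\pi[a_nm+e_n]\right\},\tag{5}$$
where degenerate $\pi$ are also allowed. Related conic formulas appear in Natarajan et al. (2010).

For the upper bound, let $\pi$ be the law of an active piece and apply the Cauchy–Schwarz inequality to $\mathbb E[a_n(\tilde L+m)]$. For the lower bound, draw $n$ from $\pi$, set
$$\tilde L=-m+(a_n-\mathbb E_\pi a_n)\sqrt{v/\mathrm{Var}_\pi(a_n)},$$
and use $u(\tilde L)\ge a_n\tilde L+b_n$. For degenerate $\pi$, any admissible $\tilde L$ will do.

By (5), the least acceptable $m$ is a supremum of affine functions of $\sqrt v$. It vanishes at $v=0$, since some piece has $e_n=0$ and $a_n>0$.

For $m>0$, all numbers $y_n=a_nm+e_n$ are positive. The minimum in (2) is therefore attained, and the room is accepted exactly when $v\le g(m)$. Minimizing over distributions supported on $\{i,j\}$, where $i<j$, gives
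$$g(m)\le g_{ij}(m):=\frac{4(a_im+e_i)(a_jm+e_j)}{(a_j-a_i)^2}.\tag{6}$$
Some $e_n$ vanishes, so $g(0+)=0$. For $m<m'$, formula (2) gives $g(m)<g(m')\le(m'/m)^2g(m)$. Finally, $\mathrm{Var}_\pi(a_n)\le a_N\mathbb E_\pi a_n$ implies $g(m)\ge m\min_ny_n/a_N$, which tends to infinity. Hence $g$ is a continuous increasing bijection. Q.E.D.

### Two lemmas for Theorems 1 and 4

We use the following result of Chlebík and Chlebíková (2009), stated as Theorem 1 in Ray (2024). Consider three-dimensional matching with three ground sets of size $q$, where every element lies in exactly two triples. It is NP-hard to distinguish instances with a matching of size at least $0.979338843q$ from those in which every matching has size at most $0.9690082645q$.

View the triples as vertices and the elements as edges. This gives a loopless cubic multigraph $G$ on $2q$ vertices with a proper 3-edge-coloring, and matchings become independent sets. Let $\alpha(G)$ be the independence number, and define the *deficiency* $\mathrm{def}(G)=|V(G)|/2-\alpha(G)\ge0$. It is then NP-hard to distinguish
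$$\mathrm{def}(G)\le0.020662q\qquad\text{from}\qquad\mathrm{def}(G)\ge0.030991q.\tag{7}$$
A *star* is the set of three edges at a vertex. A triple of edges is *rainbow* if it has one edge of each color.

**Lemma 1.** *From such a graph $G$ one can compute in polynomial time a graph $G'$ of the same kind with $2q'\le2q$ vertices, the number $\mathrm{def}(G)-\mathrm{def}(G')\ge0$, and integer labels of magnitude $O(q^5)$ on the edges of $G'$. Three distinct edges have label sum zero if and only if they form a star.*

*Proof.* Apply the following rules as long as possible.

*Rule 1.* Delete a component that can be made bipartite by removing at most three edges. Its deficiency can be computed by enumerating which endpoints of these edges belong to the independent set and solving a bipartite problem on the rest.

*Rule 2.* Suppose a connected induced bipartite subgraph $H$ has more than one vertex, and the edges leaving it form a rainbow triple. Contract $H$ to a vertex.

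We check that Rule 2 preserves the deficiency. Counting edges modulo 3 shows that the three leaving edges start on the same side $U$ of $H$, and that the other side $W$ has $|W|=|U|-1$. An independent set of the contracted graph gains $|W|$ vertices when lifted: use $U$ if it contains the new vertex, and $W$ otherwise.

Conversely, each color class perfectly matches the vertices of $H$ other than the endpoint of the leaving edge of that color. An independent set thus has at most $|W|+1$ vertices in $H$, with equality only if it contains all three endpoints. In that case these vertices can be replaced by the new vertex. Contraction therefore lowers $\alpha$ by $|W|$ and the number of vertices by $2|W|$, as required.

Let $G'$ be the final graph. Let $\mathcal K$ be the space of real edge labelings that sum to zero on every star. We claim that a rainbow triple $E_0$ on which every member of $\mathcal K$ sums to zero is a star.

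By linear algebra, there are vertex values $\lambda$ such that $\lambda_i+\lambda_j$ is $1$ on the edges $ij$ of $E_0$ and $0$ on all other edges. Summing these equations over one color class of a component gives a total that does not depend on the color. Hence $E_0$ lies in a single component.

Along edges outside $E_0$, the value of $\lambda$ changes only in sign. Since $\lambda$ is nonzero at some endpoint of $E_0$, deleting $E_0$ from that component leaves a bipartite connected piece $H$. By Rule 1, $H$ does not span the component. The edges leaving $H$ are then a nonempty subset of $E_0$. Their number in each color has the parity of $|V(H)|$, so they are all of $E_0$. By Rule 2, $H$ is a single vertex, which proves the claim.

No component of $G'$ is bipartite, so each vertex $i$ lies on an odd closed walk of length $O(q)$. Alternating signs along this walk give an integer labeling $p_i$ whose star sum is $2$ at $i$ and $0$ elsewhere. For each edge $f=ij$, the labeling $k_f=2\cdot\mathbf 1_f-p_i-p_j$ lies in $\mathcal K$. These labelings span $\mathcal K$, since $\sum_fz_fk_f=2z$ for $z\in\mathcal K$.

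Start from $z=0$ and add a multiple of each $k_f$ in turn. Choose the multiplier from $\{0,\dots,q^3\}$ so that every rainbow triple with nonzero sum under the current $z$ or under $k_f$ has nonzero sum afterwards. This is possible because each of the at most $q^3$ rainbow triples excludes at most one value. At the end, by the claim, the zero-sum rainbow triples are exactly the stars.

Finally, multiply all labels by $20$ and add $1$, $4$ or $-5$ according to color. These offsets sum to zero on rainbow triples. On any other triple, their sum is nonzero and has absolute value below $20$. Q.E.D.

**Lemma 2.** *Let $F:[0,\infty)\to[0,\infty]$ be non-decreasing and lower semicontinuous, with $F(x)\le m$ decidable in polynomial time for rational $x,m$. Suppose $F_T=\min\{F,T\}$ is not concave. Given integers $z_1,\dots,z_n$ and an integer $C\ge\max\{1,\max_j|z_j|\}$, one can compute, in time polynomial in $n$ and $C$, positive rationals $x^*,x_j,\mu_j$ such that $F(x^*)<T$ and:*

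1. *if $|S|\le2$, then $x(S)\le x^*$ and $\mu(S)+F(x^*)\le T$;*
2. *if $|S|\ge4$, then $x(S)\ge x^*$ and $\mu(S)+F(x^*)>T$;*
3. *if $|S|=3$, then $\mu(S)+F(x(S))\le T$ if and only if $z(S)=0$.*

*Proof.* There are $x_-<x_0<x_+$ such that $F_T(x_0)$ lies strictly below the chord of $F_T$ over $[x_-,x_+]$. Since $F_T$ is non-decreasing and left-continuous, we may take these points positive and rational.

Lower the chord slightly, subtract a small multiple of $(x-x_-)(x_+-x)$, and round the coefficients. This gives a rational quadratic $P$ with leading coefficient $\kappa>0$ such that $P<T$ on $[x_-,x_+]$, and such that $\psi=F_T-P$ is negative at $x_0$ and positive at $x_\pm$. By lower semicontinuity, there is $\gamma>0$ such that $\psi(x_0)\le-2\gamma$ and $\psi>0$ within distance $\gamma$ of $x_\pm$. All these choices are independent of the input.

Let $\eta=1/(QC)$ for a large constant integer $Q$, and let $\xi=\kappa\eta^2/4$. The grid $(x_0+\eta\mathbb Z)\cap[x_-,x_+]$ has $O(C)$ points, and bisection approximates $F_T$ at each of them. Find a grid point $x^*$ at which $\psi$ is within $\xi$ of its minimum over the grid.

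For large $Q$ we have $\psi(x^*)\le-\gamma$. Hence $x^*$ is at distance at least $\gamma$ from $x_\pm$, and $F(x^*)\le T-\gamma$. With $s=P'(x^*)$, every grid point $x$ satisfies
$$F(x)\ge F(x^*)+s(x-x^*)+\kappa(x-x^*)^2-\xi.\tag{8}$$
Compute a rational $y^*\in[F(x^*),F(x^*)+\xi]$ and set
$$x_j=\frac{x^*}3+\eta z_j,\qquad\mu_j=\frac{T-y^*}3-s\eta z_j.$$
The slope $s$ is bounded, $|\eta z_j|\le1/Q$, $x^*\ge x_-$, and $T-y^*\ge\gamma/2$. For large $Q$, positivity and properties 1 and 2 follow.

If $|S|=3$, then $x(S)=x^*+\eta z(S)$ is a grid point. When $z(S)=0$, we have $\mu(S)+F(x(S))=T-y^*+F(x^*)\le T$. Otherwise (8) gives $\mu(S)+F(x(S))\ge T+\kappa\eta^2-2\xi>T$. Q.E.D.

### Proof of Theorem 1

Apply Lemma 2 with $F=\phi$ to the labels from Lemma 1, and put $v_j=x_j$. There are $3q'$ cases. Any two fit, no four fit, and three fit exactly when they form a star. Disjoint stars correspond to independent vertices, so
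$$\mathrm{OPT}=\left\lceil\frac{3q'-\alpha(G')}2\right\rceil=\left\lceil B+\frac{\mathrm{def}(G)}2\right\rceil,$$
where $B=q'-(\mathrm{def}(G)-\mathrm{def}(G'))/2\le q$ is known.

In the first case of (7), $\mathrm{OPT}\le B+0.010331q+1$. Since $1.010331/196<0.005155$, an algorithm with asymptotic ratio $197/196$ then uses at most $B+0.015486q+o(q)$ rooms. In the second case, $\mathrm{OPT}\ge B+0.015495q$. The algorithm would distinguish the two cases for all large $q$. Q.E.D.

### Facts used for Theorems 2 and 3

Let $(\phi,T)$ be concave nonlinear, or linear with $c>0$. Put $\bar v=\sup\{v:\phi(v)<T\}$. Continuity of $\phi_T$ and lower semicontinuity of $\phi$ give $\phi(\bar v)=T$. Thus $\phi$ is concave, continuous and strictly increasing on $[0,\bar v]$, and exceeds $T$ beyond $\bar v$. Its left derivative on $(0,\bar v]$ is finite by concavity, and positive by convexity of $\sigma\mapsto\phi(\sigma^2)$.

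### Proof of Theorem 2

We place many copies of one hard instance at different slopes of $\phi$, so that the copies cannot help each other.

Concavity of $\phi$ and convexity of $\sigma\mapsto\phi(\sigma^2)$ force the one-sided derivatives to agree on $(0,\bar v)$. They also show that $\phi'(v)$ is non-increasing and $\sqrt v\,\phi'(v)$ is non-decreasing. For $x<y$ it follows that
$$0\le\phi'(x)-\phi'(y)\le\phi'(x)\left(1-\sqrt{x/y}\right),$$
so $\phi'$ is locally Lipschitz. Since $\phi'$ is not constant, we can fix rationals $0<x_-<x_+<\bar v$ and $\Delta,\Lambda>0$ such that $x_+\le4x_-/3$, $\phi'(x_-)-\phi'(x_+)\ge\Delta$, and $\phi'$ is $\Lambda$-Lipschitz on $[x_-,x_+]$.

Let $R$ be a positive integer. Using finite differences on a grid, we can find in time polynomial in $R$ rational points $x_1,\dots,x_R\in[x_-,x_+]$ with
$$|\phi'(x_r)-\phi'(x_-)+r\Delta/R|\le\Delta/(4R).$$
Their derivatives differ pairwise by at least $\Delta/(2R)$.

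Take three of these points, not all equal, with average $\bar x$. By the Lipschitz bound, the tangent at $\bar x$ exceeds $\phi$ at $x$ by at least $(\phi'(x)-\phi'(\bar x))^2/(2\Lambda)$. Averaging over the three points gives
$$\phi(\bar x)-\frac{\phi(x_r)+\phi(x_{r'})+\phi(x_{r''})}3\ge\gamma:=\frac{\Delta^2}{48\Lambda R^2}.\tag{9}$$

We reduce from 3-Partition (Garey and Johnson 1979) in its centered form. Given $3q$ integers $z_j$ with total zero, it is strongly NP-complete to decide whether they split into $q$ zero-sum triples. Let $C=\max\{1,\max_j|z_j|\}$. Choose a rational $\eta>0$ of inverse-polynomial size with $20C\eta\le\min\{\gamma,\,T-\phi(x_+)\}$, and compute rationals $y_r\in[\phi(x_r),\phi(x_r)+\eta/2]$. For each $r$ and $j$, create a case with
$$v_{rj}=\frac{x_r}3,\qquad\mu_{rj}=\frac{T-y_r}3+\eta z_j.$$
The means are positive and each case fits alone. Call $\mu(S)+\phi(v(S))$ the load of $S$.

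* Three cases from one copy fit if and only if their integers sum to at most zero.
* Three cases not all from one copy have load at least $T+\gamma-\eta/2-3C\eta>T$, by (9).
* Four cases have variance at least $4x_-/3\ge x_+$. Their load is at least $\frac43(T-\phi(x_+)-\eta/2)-4C\eta+\phi(x_+)>T$.

If the partition exists, then $\mathrm{OPT}=Rq$. Otherwise each copy contains at most $q-1$ disjoint triples that fit, because $q$ nonpositive sums with total zero would all vanish. In that case
$$\mathrm{OPT}\ge\frac{3Rq-R(q-1)}2=Rq+\frac R2.$$
Suppose an algorithm has additive error at most $A\cdot\mathrm{OPT}^{1-\delta}$. Take an integer $R>(2Aq)^{1/\delta}$ that is polynomial in $q$. Then $A(Rq)^{1-\delta}<R/2$, and the algorithm decides 3-Partition. Q.E.D.

### Proof of Theorem 3

(a) A set fits if and only if $\sum_{j\in S}(\mu_j+cv_j)\le T$. This is bin packing, and the algorithm of Karmarkar and Karp (1982) applies.

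If $c$ is irrational, let $D$ be a bound of polynomial bit length on the denominators of the ratios $(T-\mu(S))/v(S)$ with $v(S)>0$. Replace $c$ by the least fraction above it with denominator at most $D$. The same sets fit, and this fraction can be found by bisection and continued fractions.

(b) We combine the variance-to-mean ordering of Breitgand and Epstein (2012) and the linear grouping of Fernandez de la Vega and Lueker (1981) with a recursive decomposition into monotone sequences.

Define the weight $\omega_j(t)=\mu_j+tv_j$. Each set $S$ that fits has a *slope* $t>0$ with the following property:

> (∗) Every multiset of cases whose total weight at $t$ is at most that of $S$ also fits.

If $v(S)>0$, take the left derivative of $\phi$ at $v(S)$. The corresponding tangent dominates $\phi$ on $[0,\bar v]$ and exceeds $T$ beyond $\bar v$, which proves (∗). If $v(S)=0$, take $t$ so large that every case with positive variance has weight above $T$.

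*Step 1: merging small cases.* Call $\mu_j+v_j$ the size of case $j$, and ignore cases of size zero. A set that fits has size at most $T+\bar v$. By continuity at $0$, there is a constant $\delta_0>0$ such that every set of size at most $\delta_0$ fits.

Fix a small rational $\delta<\delta_0/4$. Sort the cases of size below $\delta$ by increasing $r_j=v_j/(\mu_j+v_j)$. Merge consecutive cases into chunks with sizes in $[\delta,2\delta)$, and give any final remainder its own room. We claim that this raises the optimum by at most $O(\delta)\mathrm{OPT}+O(1)$.

Fix an optimal allocation and its slopes, and keep the large cases in place. Give each room a budget equal to the weight of its small cases at its own slope. Lay the small cases along a segment in sorted order, with lengths equal to their sizes. A room of slope $t$ sees the weight density $1-r+tr$.

Let the room with the largest slope $t$ take the longest initial segment within its budget. If this is not the whole segment, the material it gains has at least as much weight at $t$ as the material it releases. Distribute the released material fractionally among the other rooms, in proportion to the weight at $t$ that each has lost. For $t'\le t$, the ratio $(1-r+t'r)/(1-r+tr)$ is non-increasing in $r$, so no budget is exceeded.

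Repeating this with the remaining rooms gives each room an interval. The endpoints cut at most OPT chunks. Remove these chunks and pack them $\lfloor\delta_0/(2\delta)\rfloor$ to a room. What remains in each original room fits by (∗), which proves the claim.

From now on, each of the $n$ cases has size at least $\delta$. A room holds at most a constant number $K$ of cases, so $n\le K\cdot\mathrm{OPT}$. It suffices to use $\mathrm{OPT}+O(\eta n)$ rooms for any fixed $\eta>0$, with an absolute constant in the $O$-term.

*Step 2: a balanced split.* A sequence of cases is a *chain* on an interval if its weights are non-decreasing along the sequence at every $t$ in that interval. We show that a set $X$ of even size $M$ has a threshold $\tau$ and a split into equal halves $X^-,X^+$ with the following property. The half $X^-$ is partitioned into chains on $[\tau,\infty)$, the half $X^+$ is partitioned into chains on $(-\infty,\tau]$, and there are at most $6\sqrt M$ chains in all.

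Cut the real line at $0$ and at all crossings of distinct lines $\omega_j(\cdot)$. Choose points $\tau_0<\dots<\tau_p$, one in each open cell. At $\tau_i$, sort $X$ by weight and repeatedly remove a longest subsequence that is monotone in $v_j$. Every sequence of length $M'$ has a monotone subsequence of length at least $\sqrt{M'}$ (Erdős and Szekeres 1935), so at most $2\sqrt M$ removals are needed.

The non-decreasing subsequences are chains on $[\tau_i,\infty)$. Let $A_i$ be their union. The other subsequences are chains on $(-\infty,\tau_i]$. In the two unbounded cells the whole sequence is monotone, so we may take $A_0=\emptyset$ and $A_p=X$.

Choose $i$ with $|A_i|<M/2\le|A_{i+1}|$, and let $\tau$ be the cut between $\tau_i$ and $\tau_{i+1}$. The order of the weights is constant within each cell. Hence the chains covering $A_i\cup A_{i+1}$ are valid on $[\tau,\infty)$, and those covering $X\setminus A_i$ are valid on $(-\infty,\tau]$. Any set $X^-$ of size $M/2$ with $A_i\subseteq X^-\subseteq A_i\cup A_{i+1}$ gives the required split, in polynomial time.

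Pad the instance with dummy cases to size $2^H<2n$, split recursively, and then delete the dummies. This gives a binary tree with $2^{H-i}$ nodes of height $i$. Each holds at most $2^i$ cases and has at most $6\cdot2^{i/2}$ chains.

A slope $t$ defines a path from the root to a leaf, which enters $X^-$ if $t\le\tau$ and $X^+$ otherwise. Fix an optimal allocation. The *exit node* of a case is the lowest node containing it on the path of its room's slope $t$. If this node is not a leaf, the case belongs to the child that the path avoids. Its chain at that node is therefore ordered by weight at $t$.

*Step 3: blocks and plans.* Choose an integer $\ell_0\ge1$ with $2^{\ell_0}\ge K/\eta$. For some $\ell\in\{8^r\ell_0:0\le r<\lceil1/\eta\rceil\}$, at most $\eta n$ cases have exit height in $(\ell,8\ell]$. The algorithm tries all these values of $\ell$. We may assume that $H>8\ell$ for all of them, since otherwise $n$ is bounded and enumeration suffices.

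Put $L=2^\ell$ and call the nodes of height $\ell$ *blocks*. At each node of height $i>8\ell$, cut every chain into consecutive *groups* of $s_i=\lceil2^{i/4}\rceil$ cases, the last possibly shorter. The total number $R$ of groups, and the sum of $s_i$ over all these chains, are both
$$O\Big(\sum_{i>8\ell}2^{H-i}\,2^{3i/4}\Big)=O(n/L^2).$$

A *pattern* for a block is a list of at most $K$ slots, each naming a case of the block or an arbitrary group. We require that it fit for every choice of one member for each group slot, with repetitions allowed. A *plan* for the block consists of at most $L$ patterns in which no case is named twice, together with an assignment of each unnamed case of the block to a group containing it.

The *cost* of a plan is its number of patterns. Its *balance* at a group is the number of slots naming the group minus the number of cases assigned to it. There are $n^{O(KL)}$ plans, and they can be listed in polynomial time.

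We claim that one plan per block can be chosen with all total balances nonnegative and total cost $\mathrm{OPT}+O(\eta n)$. In the optimal allocation, first move each case with exit height in $(\ell,8\ell]$ to its own room.

Next consider a chain at a node of height $i>8\ell$. Let $j_1,j_2,\dots$ be its cases that exit at this node, in chain order. For $r>s_i$, replace $j_r$ by $j_{r-s_i}$ and label the slot by the group of $j_{r-s_i}$. Delete the first $s_i$ slots and give the last $s_i$ cases their own rooms, or do this for all of them if there are fewer. The group of $j_{r-s_i}$ lies entirely before $j_r$ in the chain. By (∗), every choice of members for the group slots therefore fits.

In an original room, the cases left untouched have exit height at most $\ell$, so they all lie in the block on the room's path. Name these cases, and also name the cases in the new single rooms. Charge each nonempty room to one of its current cases, a named one if possible, and give its pattern to the block of that case. No block receives more than $L$ patterns, and all total balances are zero. We have added at most $\eta n+O(n/L^2)$ rooms, which proves the claim.

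*Step 4: rounding.* Solve the linear program that selects a convex combination of plans for each block and minimizes total cost, subject to the $R$ balance inequalities. A basic optimal solution has at most $R$ more positive variables than there are blocks. Hence at most $R$ blocks are fractional. In each of them, choose the cheapest plan in the support, which does not raise the cost.

The balance vector of a plan has $\ell_1$-norm at most $(K+1)L$. Rounding therefore leaves at most $2(K+1)LR=O(Kn/L)=O(\eta n)$ cases without a slot. Give each its own room, and put all other cases into their slots. This uses $\mathrm{OPT}+O(\eta n)$ rooms. Choosing first $\delta$ and then $\eta$ small enough completes the proof. Q.E.D.

### Proof of Theorem 4

The number $\bar v=\sup\{v:\phi(v)<T\}$ is positive and finite. Choose a rational $d$ with $\bar v/(1+\epsilon)<d<\bar v$, and put $F(x)=\phi(d+x^2)$.

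The convex function $\sigma\mapsto\phi(\sigma^2)$ is Lipschitz near $\sqrt d$, so $F$ has right derivative $0$ at $0$. Also $F(0)<T$, while $F(x)\ge T$ for large $x$. Thus $\min\{F,T\}$ is not concave.

Apply Lemma 2 to $F$ and the labels from Lemma 1, and set $\Sigma=(d/3)I+xx^T$. A set $S$ has variance $|S|d/3+x(S)^2$. By the three properties in Lemma 2, any two cases fit, no four fit, and three fit exactly when they form a star. The counting in the proof of Theorem 1 now applies unchanged.

Finally, $F(x^*)<T$ gives $(x^*)^2\le\bar v-d$, and $x_i+x_j\le x^*$ for $i\ne j$. Each correlation is therefore positive and at most $3x_ix_j/d\le(\bar v-d)/d<\epsilon$. Q.E.D.

### Proof of Theorem 5

Write $\psi=1/\beta-1$, which is positive and non-decreasing. Linearity or concavity at one time limit implies the same property at all smaller ones. Either property holds at all time limits exactly when $\phi_\beta$ is finite and has that property.

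(a) If $\psi(\theta)=c\theta$, then (1) gives $\phi_\beta(v)=cv/4$. Conversely, suppose $\phi_\beta(v)=cv/4$, where necessarily $c>0$. Taking $v=4\theta/c$ in (1) gives $\psi(\theta)\le c\theta$.

Fix $\theta_0>0$ and let $v=4\theta_0/c$. Then
$$\sqrt{v\psi(\theta)}-\theta\le\sqrt{vc\theta}-\theta=\theta_0-\big(\sqrt\theta-\sqrt{\theta_0}\big)^2.$$
The supremum of the left side is $\theta_0$. Along a maximizing sequence we therefore have $\theta\to\theta_0$ and $\psi(\theta)\to c\theta_0$. By monotonicity, $\psi(\theta')\ge c\theta_0$ whenever $\theta'>\theta_0$. Letting $\theta_0\uparrow\theta'$ gives $\psi(\theta')=c\theta'$.

(b) If $\phi_\beta$ is finite and concave, then $\phi_\beta(v)=O(v)$ as $v\to\infty$. Taking $v=\theta$ in (1) gives $\psi(\theta)=O(\theta)$, so $\liminf_{\theta\to\infty}\theta\beta(\theta)>0$. Q.E.D.

### Proof of Theorem 6

Suppose (4) holds, and fix $m>0$. The numbers $y_n=a_nm+e_n$ satisfy $y_n\ge(1-t_n)^2y_1+t_n^2y_N$. If $t_n$ has mean $p$ and variance $V$ under $\pi$, then
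$$\mathbb E_\pi[y_n]\ge(1-p)^2y_1+p^2y_N+(y_1+y_N)V\ge\frac{y_1y_N}{y_1+y_N}+(y_1+y_N)V\ge2\sqrt{y_1y_NV}.$$
Together with (6), this gives $g=g_{1N}$. Recall that $g(0+)=0$. Thus $g$ is linear if $a_1=0$ and strictly convex if $a_1>0$, and the assertions about its inverse $\phi_u$ follow.

It remains to show that convexity of $g$ implies (4). Assume that $g$ is convex.

First suppose that, at some $m_0>0$, a minimizer in (2) has at least three points in its support. Move mass among three of them. The functions $1,a,a^2$ are linearly independent on these points. Hence $M=\mathbb E_\pi a_n$ and $V=\mathrm{Var}_\pi(a_n)$ vary freely in a neighborhood, and $\mathbb E_\pi e_n=c_2(V+M^2)+c_1M+c_0$ for some constants. The objective becomes
$$\frac{(c_2V+K)^2}V,\qquad K=c_2M^2+(m+c_1)M+c_0.$$
At the minimizer, $c_2V+K>0$. Stationarity gives $K=c_2V$, so $c_2>0$, and it also gives $M=-(m_0+c_1)/(2c_2)$.

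For $m$ near $m_0$, choose $M=-(m+c_1)/(2c_2)$ and $V=K/c_2$. This yields
$$g(m)\le4c_2c_0-(m+c_1)^2,$$
with equality at $m_0$. A convex function cannot be touched from above by a strictly concave one. Every minimizer therefore has two support points, and $g=\min_{i<j}g_{ij}$.

Next suppose this minimum passes from one polynomial to another at $m_0$. A supporting line of $g$ at $m_0$ is tangent to both, so their difference is a multiple of $(m-m_0)^2$. This difference is nonpositive on one side of $m_0$ and nonnegative on the other, so it vanishes. Hence $g=g_{ij}$ on $(0,\infty)$ for a single pair $i<j$.

Now compare $g_{ij}\le g_{1N}$ as $m\to\infty$. If $a_1>0$, the leading coefficient $4a_ia_j/(a_j-a_i)^2$ is strictly decreasing in $a_j/a_i$, which forces $(i,j)=(1,N)$. If $a_1=0$, then $g_{1N}$ has degree one, so $i=1$. The slope $4e_1/a_j$ then forces $j=N$.

Thus $g=g_{1N}$, and $g(0+)=0$ gives $e_1e_N=0$. If $e_N=0$, divide $g_{1N}\le g_{nN}$ by $m$ and let $m\downarrow0$, obtaining $e_n\ge(1-t_n)^2e_1$ for $n<N$. If $e_1=0$, then $a_1>0$, and the same argument with $g_{1n}$ gives $e_n\ge t_n^2e_N$ for $n>1$. In both cases (4) holds.

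Therefore, if (4) fails, $\phi_u$ is not concave, and neither is its truncation at any sufficiently large $T$. Q.E.D.
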